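\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Epic}{\mathrm{Epic}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\Sig}{\mathfrak{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Free Models of Datalog with Equality\\ Beyond Strong Theories}
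\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Relational Horn logic (RHL) is Datalog with equations and existential variables.
  An RHL theory is \emph{reflective} if it has a free model over every input.
  Bidlingmaier constructed free models for \emph{strong} theories, in which existential witnesses are unique, and translated these theories into epic partial Horn logic (PHL).

  For finite theories, we replace strength by the necessary hypothesis of reflectivity.
  We give a polynomial-time translation of finite RHL theories into finite epic PHL theories such that the forgetful functor is an equivalence between the categories of models exactly when the RHL theory is reflective.
  The small object argument for the translation then computes the free models of the original theory.
  The translation doubles the number of sorts, and new sorts cannot be avoided:
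  Without them, an equivalent finite epic theory still exists, but its size has no computable bound, even over a fixed one-sorted signature.
\end{abstract}

\section{Introduction}

A theory of \emph{relational Horn logic (RHL)} is a set of sequents $\cF \implies \cG$, where $\cF$ and $\cG$ are finite conjunctions of the following atoms:
\begin{itemize}
  \item Relation atoms $r(v_1, \dots, v_n)$, as in Datalog.
  \item Equality atoms $u \equiv v$.
  \item Atoms $v \dn$, which hold for every element of the sort of $v$.
\end{itemize}
A structure satisfies the sequent if every \emph{match} of $\cF$ has a \emph{witness}, that is, values for the remaining variables of $\cG$ that make $\cG$ true.
One evaluates a theory on an input structure $X$ by adjoining witnesses for all matches, over and over.
This produces a map $X \to X'$ to a model through which every map from $X$ to a model factors.
We say that $X'$ is \emph{weakly free} over $X$, and \emph{free} if the factorizations are unique.
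Only in the second case does the universal property determine $X'$ up to isomorphism.
A theory is \emph{reflective} if every structure has a free model.

\citet{bidlingmaier} describes evaluation as an instance of the small object argument.
He calls a theory \emph{strong} if, in its models, every match has exactly one witness, and proves that the small object argument yields free models for strong theories (his Proposition~32).
He also shows how to pass from a strong theory to \emph{partial Horn logic (PHL)}, which has partial function symbols.
Naming the witnesses by function symbols results in an equivalent PHL theory that is \emph{epic}, meaning that no conclusion contains a new variable (his Section~4.3).
This translation is explicit and takes polynomial time, and its target is the input language of the Eqlog engine.

Strength is, however, not necessary for the existence of free models.
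Consider the theory $T_r$ with one sort, a ternary relation $r$, and the sequents
\begin{gather*}
  x \dn \implies r(x, y, z),
  \qquad
  r(x, y, z) \land r(x, y', z') \implies y \equiv y',
  \\
  r(x, y, z) \land r(y, y', z') \implies r(x, y, y').
\end{gather*}
The witness $z$ in the first sequent need not be unique, but the third sequent singles out a preferred one.

\begin{proposition}
  \label{prop:example}
  The theory $T_r$ is reflective, but no strong theory over its signature has the same models.
\end{proposition}
\begin{proof}
  In a model, let $f(x)$ be the unique $y$ such that $r(x, y, z)$ holds for some $z$.
  Morphisms of models preserve $f$.
  Thus the category of models is isomorphic to that of the epic PHL theory
  \[
    x \dn \implies r(x, f(x), f(f(x))), \qquad r(x, y, z) \implies y \equiv f(x),
  \]
  which has free models.

  Suppose that a strong theory has the same models as $T_r$.
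  By compactness a finite subset has the same models, and this subset is again strong.
  Apply its small object argument to the structure $X_0$ with one element and no tuples.
  The stages $X_n$ are finite, and a map from $X_0$ to a model extends uniquely to $X_n$ \citep[Propositions 12 and 16]{bidlingmaier}.
  Choose $n$ such that $X_n$ contains a tuple.

  Let $h$ be a map from $X_n$ to the model $(\mathbb{N}, \{(i, i+1, i+2) \mid i \in \mathbb{N}\})$ that sends $X_0$ to $0$, and let $p \geq 2$ be its largest value.
  Elements with value $p$ occur in tuples in the last position only.
  Define $h'$ by changing the value $p$ to $p + 1$.
  Then $h$ and $h'$ are distinct morphisms to the model $(\mathbb{N}, \{(i, i+1, j) \mid i, j \in \mathbb{N}\})$ that agree on $X_0$, a contradiction.
\end{proof}

The phenomenon in Proposition~\ref{prop:example} is known; see \citet{volger}, \citet{juerjens} and \citet{har}.
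It is also known that reflective theories are essentially algebraic in principle.
Their categories of models are locally finitely presentable \citep{makkai-pitts}.
The earlier result closest to ours is the preservation theorem of \citet{volger}, which characterizes the first-order theories closed under limits in terms of uniquely definable witnesses.
These results give no bound on the size of an equivalent epic theory.
Work on evaluation, on the other hand, builds uniqueness into the theories considered.
\citet{meyers} obtain free models from the chase for cartesian theories and weakly free models for regular ones, and \citet{suciu} construct universal e-graphs for rewrite systems.

Our goal is to extend Bidlingmaier's construction, including the polynomial-time translation, to every finite reflective theory.
The obvious method is to search for preferred witnesses, as we did for $T_r$, and write them down.
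We shall see that this method, like any other that keeps the sorts fixed, produces theories whose size has no computable bound.
Nevertheless, one additional sort for each given sort brings the cost down to a polynomial.

\textbf{Outline and Contributions.}
In Section~\ref{sec:skolem}, we characterize reflective theories by the existence of \emph{canonical witnesses}.
We also show how a free model over a single input can be computed whenever it exists.
This section adapts classical ideas to RHL.

In Section~\ref{sec:tables}, we axiomatize \emph{tables}.
These form a finite power of a given sort, with an exponent that is determined by a halting computation.
The axioms are short, and they have no models other than the intended ones.

Section~\ref{sec:presentations} contains the two main results.
Theorem~\ref{thm:main} assigns to every finite RHL theory $T$, in polynomial time, an epic PHL theory with twice as many sorts.
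The forgetful functor is an equivalence between their categories of models if and only if $T$ is reflective.
The translation does not search for canonical witnesses.
It emits axioms that describe the search, and the witnesses are evaluated inside tables.
Theorem~\ref{thm:lower} shows that, for finite reflective theories over a fixed one-sorted signature, the size of the smallest equivalent one-sorted epic theory has no computable bound.
To our knowledge, both results are new.

\section{Skolem Theories}
\label{sec:skolem}

In this section, we compare an RHL theory with the theory of its models with chosen witnesses.
Proposition~\ref{prop:canonical} is a version of Volger's theorem for RHL, phrased with terms because that is the form we need later.
Proposition~\ref{prop:single} rests on the equalizer that \citet{fakir} associated to a monad.

\subsection{Presentations}

We follow the conventions of \citet{bidlingmaier}, whose PHL is a variant of that of \citet{phl}.
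Signatures are many-sorted, and carriers may be empty.
We write $\Rel(\Sig)$ for the category of relational structures over $\Sig$ and maps that preserve the relations, and $\Mod(T)$ for the full subcategory of models of $T$.
Each RHL formula $\cF$ has a finite \emph{classifying structure} $[\cF]$, so that matches of $\cF$ in $X$ correspond to maps $[\cF] \to X$.

In an \emph{algebraic} signature, some relation symbols are function symbols, and models interpret them as graphs of partial functions.
PHL atoms may contain terms, and an atom holds only if all its terms are defined.
A \emph{finite} theory has finitely many sequents and a finite signature.
Its \emph{size} is the length of a string that encodes both.

We use the following facts about an epic PHL theory $T'$ over $\Sig'$.
First, $\Mod(T')$ is reflective in $\Rel(\Sig')$, and the small object argument computes the reflections \citep[Section~4]{bidlingmaier}.
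Second, products of models are models.
Third, a subset of a model that is closed under the partial functions is a model with the induced structure, because conclusions contain no new variables.
In particular, every element of a free model is the value of a term at elements coming from the input.

\begin{definition}
  Let $T$ be an RHL theory over $\Sig$.
  A \emph{presentation} of $T$ is an epic PHL theory $T'$ over an extension of $\Sig$ such that forgetting the new sorts and symbols defines an equivalence $\Mod(T') \to \Mod(T)$.
\end{definition}

We regard an input over $\Sig$ as an input over any extension of $\Sig$ by leaving the new sorts and relations empty.

\begin{proposition}
  \label{prop:presentation}
  If $T'$ is a presentation of $T$, then $T$ is reflective, and the free $T$-model over $X$ is the reduct of the free $T'$-model over $X$.
\end{proposition}
\begin{proof}
  Free $T'$-models provide a left adjoint to $\Mod(T') \to \Rel(\Sig)$.
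  The latter functor is fully faithful with essential image $\Mod(T)$, so the units of the adjunction are reflections into $\Mod(T)$.
\end{proof}

\subsection{Canonical Witnesses}

Fix an RHL theory $T$ over $\Sig$.
For a sequent $\cS = \cF \implies \cG$, we write $\bar x$ for the list of variables of $\cF$ and $\bar v$ for the list of the remaining variables of $\cG$.

\begin{definition}
  The \emph{Skolem theory} $\Sk(T)$ has a new function symbol $f_{\cS, v}$ for each $\cS \in T$ and each $v$ in $\bar v$.
  Its sequents are
  \[
    \cF \implies \cG[f_{\cS, v}(\bar x) / v]_{v \in \bar v}
    \qquad \text{and} \qquad
    f_{\cS, v}(\bar x) \dn \implies \cF.
  \]
\end{definition}

The theory $\Sk(T)$ is epic.
Its models are the $T$-models together with a choice of one witness for each match, so every $T$-model has a \emph{Skolem expansion}.
We refer to morphisms of $\Sk(T)$-models as \emph{Skolem morphisms}.

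\begin{definition}
  \label{def:canonical}
  A \emph{canonical witness} for $\cS \in T$ is a list $\bar t = (t_{\cS, v})_{v \in \bar v}$ of terms of $\Sk(T)$ in the variables $\bar x$ with the following properties:
  \begin{enumerate}
    \item $\Sk(T)$ entails $\cF \implies \cG[\bar t / \bar v]$.
    \item For every $T$-model $X$ and every match $\bar a$ of $\cF$ in $X$, the value $\bar t(\bar a)$ is the same in all Skolem expansions of $X$.
  \end{enumerate}
\end{definition}

\begin{proposition}
  \label{prop:canonical}
  $T$ is reflective if and only if each of its sequents has a canonical witness.
  For every choice of canonical witnesses,
  \[
    T^* = \Sk(T) \cup \{ \cF \implies f_{\cS, v}(\bar x) \equiv t_{\cS, v} \mid \cS \in T,\ v \in \bar v \}
  \]
  is a presentation of $T$.
\end{proposition}
\begin{proof}
  Suppose that $T$ is reflective, and let $\cS \in T$.
  Let $R$ be the free $T$-model and $W$ the free $\Sk(T)$-model over $[\cF]$.
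  There is a map $i : R \to W$ under $[\cF]$.
  Choose a witness $\bar b$ in $R$ for the generic match, and terms $\bar t$ whose value in $W$ is $i(\bar b)$.
  Let $\bar a$ be a match in an $\Sk(T)$-model $X$, and let $\alpha : W \to X$ be the induced Skolem morphism.
  Then $\bar t(\bar a) = \alpha i(\bar b)$ is a witness for $\bar a$.
  It does not depend on the Skolem functions of $X$, because $\alpha i$ is the unique map $R \to X$ that extends $\bar a$.

  Conversely, let canonical witnesses be given.
  Their values define a Skolem expansion of each $T$-model.
  By the second condition of Definition~\ref{def:canonical}, this expansion satisfies $T^*$, and it is the only one that does.
  It remains to show that every map $h : X \to X'$ of $T$-models preserves the values of canonical witnesses.
  This is clear if $h$ is a Skolem morphism for some pair of expansions.

  Factor $h$ as $X \to X \times X' \to X'$.
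  The projection is a Skolem morphism if we use a product of expansions.
  For $j = \langle \mathrm{id}, h \rangle$, start with any expansion of $X$.
  If $\bar a$ is a match in $X$ with chosen witness $\bar b$, choose the witness $j(\bar b)$ for $j(\bar a)$.
  This is unambiguous because $j$ is injective.
  With arbitrary witnesses for the other matches in $X \times X'$, the map $j$ becomes a Skolem morphism.
  Thus $T^*$ is a presentation, and $T$ is reflective by Proposition~\ref{prop:presentation}.
\end{proof}

\begin{remark}
  \label{rem:search}
  For finite $T$, both conditions of Definition~\ref{def:canonical} are entailments between first-order sentences.
  For the second, one uses two disjoint copies of the Skolem symbols.
  Both are therefore semi-decidable.
  Dovetailing over all lists of terms gives an algorithm that halts on $T$ if and only if $T$ is reflective, and then outputs canonical witnesses for all sequents.
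\end{remark}

\subsection{Free Models over a Single Input}

A theory that is not reflective has no presentation, but it may have free models over some inputs.
These, too, can be obtained from an epic theory.
The following proposition is not needed in later sections.

\begin{proposition}
  \label{prop:single}
  For every RHL theory $T$ over $\Sig$, there is an epic PHL theory $T^\natural$ over an extension of $\Sig$ with the following property.
  Let $X \in \Rel(\Sig)$, and let $D$ be the reduct of the free $T^\natural$-model over $X$.
  Then $X$ has a free $T$-model if and only if $D$ satisfies $T$, and in this case $D$ is the free $T$-model.
\end{proposition}
\begin{proof}
  The models of $T^\natural$ consist of an $\Sig$-structure $D$, two $\Sk(T)$-models $A$ and $B$ on new sorts, a Skolem morphism $p : A \to B$, an $\Sig$-morphism $q : A \to B$, and an equalizer $e : D \to A$ of $p$ and $q$ in $\Rel(\Sig)$.
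  Only the equalizer condition is not evidently epic.
  We express it with a partial inverse $e^-$ by
  \begin{gather*}
    x \dn \implies p(e(x)) \equiv q(e(x)) \land e^-(e(x)) \equiv x,
    \qquad
    r(e(\bar x)) \implies r(\bar x),
    \\
    p(a) \equiv q(a) \implies e^-(a) \dn,
    \qquad
    e^-(a) \dn \implies e(e^-(a)) \equiv a.
  \end{gather*}

  Let $\eta : X \to A$ be the free $\Sk(T)$-model over $X$, and let $q : A \to B$ be the free $\Sk(T)$-model over the reduct of $A$.
  Let $p$ be the Skolem morphism with $p \eta = q \eta$, and let $e : D \to A$ be the equalizer.
  This is the free $T^\natural$-model over $X$.
  Indeed, a map $X \to D'$ to another model $(D', A', B', p', q')$ determines a Skolem morphism $\alpha : A \to A'$, and then a Skolem morphism $\beta$ with $\beta q = q' \alpha$.
  The Skolem morphisms $\beta p$ and $p' \alpha$ agree on $X$ and are hence equal, so $\alpha$ restricts to a map $D \to D'$.

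  We claim that two maps $g, h : A \to Z$ to a $T$-model that agree on $X$ agree on $D$.
  Choose a Skolem expansion of $Z$ and Skolem morphisms $\bar g, \bar h : B \to Z$ with $\bar g q = g$ and $\bar h q = h$.
  Then $\bar g p = \bar h p$, as these Skolem morphisms agree on $X$.
  Hence $g e = \bar g p e = \bar h p e = h e$.

  Suppose that $D$ is a model.
  Then there is a map $u : A \to D$ under $X$.
  The claim for $e u$ and $\mathrm{id}_A$ gives $u e = \mathrm{id}_D$.
  Every map from $X$ to a model extends to $A$ and hence to $D$.
  If $g, h$ are two extensions to $D$, then the claim for $g u$ and $h u$ gives $g = h$.

  Conversely, let $R$ be a free $T$-model over $X$.
  There are maps $i : R \to A$ and $u : A \to R$ under $X$.
  Freeness gives $u i = \mathrm{id}_R$ and $p i = q i$, so $i = e j$ for some $j$.
  The claim gives $i u e = e$.
  Thus $j$ and $u e$ are mutually inverse, and $D \cong R$.
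\end{proof}

\section{Tables}
\label{sec:tables}

The terms in the presentation $T^*$ can be very large.
In this section, we construct a sort whose elements are large enough to hold the values of all their subterms.

The usual encodings of computations in Horn logic do not suffice for this purpose.
They behave correctly in the free model, but they admit other models with additional elements or identifications.
In a presentation, the new sorts must be determined by the old ones in \emph{every} model.
We therefore use a finite power $X^\Omega$ of an old sort $X$ and let the computation take place in the exponent $\Omega$.
Passing to a power without changing the category of models is the idea behind the matrix powers of universal algebra \citep{taylor}, and we specify operations by initial values and derivatives in the manner of \citet{rutten}.
The new point is that the size of our axioms does not grow with the size of $\Omega$.

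\subsection{Stack Machines}

Let $\Gamma$ be a finite alphabet containing a letter $0$, and let $P = (\Gamma^*)^5$.
This is a monoid under componentwise concatenation.
We think of $w = (w_1, \dots, w_5) \in P$ as the contents of five stacks with their tops on the left, and write $|w| = \sum_i |w_i|$.
Both the empty word and the unit of $P$ are denoted by $\eps$.
The \emph{generators} $g, h$ of $P$ are the elements of length one, so that $g w$ arises from $w$ by pushing one letter.
The monoid $P$ is presented by the relations $g h = h g$ for generators on different stacks.
We abbreviate $(0^n, \eps, \eps, \eps, \eps)$ by $\mathbf{0}^n$.

\begin{definition}
  A \emph{stack machine} has a finite set of states, including two final states $\acc$ and $\rej$.
  Every other state $q$ comes with the following data:
  \begin{itemize}
    \item A stack $i(q) \in \{1, \dots, 5\}$.
    \item For each generator $g$ on stack $i(q)$, one \emph{move} $(q, g) \to (q', h)$, where $q'$ is a state and $h$ is any generator.
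    \item An \emph{exit state} $q^\eps$.
  \end{itemize}
  A move $(q, g) \to (q', h)$ takes the configuration $(q, g w)$ to $(q', h w)$.
  If $w_{i(q)}$ is empty, then $(q, w)$ steps to $(q^\eps, w)$.
  We require that the run from every configuration reaches a final state.
  We denote by $P_q$ the set of $w \in P$ such that the run from $(q, w)$ ends in $\acc$.

  A state $c$ is a \emph{clock of length $k \geq 1$} if $P_c = \{ w \mid |w_1| < k \}$ and the run from $(c, \mathbf{0}^k)$ consists of moves only.
\end{definition}

\begin{proposition}
  \label{prop:machine}
  Given a Turing machine $M$ without input and a number $b \geq 2$ in unary, one can construct in polynomial time a stack machine with $\{0, \dots, b - 1\} \subseteq \Gamma$ and states $c, q_1, \dots, q_{b-1}$ with the following property.
  Suppose that $M$ halts and outputs finite sets $U_1, \dots, U_{b-1} \subseteq \{1, \dots, b - 1\}^*$.
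  Then there is $m \geq 1$, larger than the length of every word in these sets, such that $c$ is a clock of length $2m$ and, for all $\lambda$,
  \[
    P_{q_\lambda} = \{ (w_1, \eps, \eps, u, \eps) \mid |w_1| = m,\ u \in U_\lambda \}.
  \]
\end{proposition}
\begin{proof}
  Put $\langle a_0 \dots a_{n-1} \rangle = \sum_j a_j b^j$.
  On words of non-zero digits, this function is injective and bounded below by the length.
  Let $\beta = \beta_0 \beta_1 \dots$ be the shortest non-empty bit string whose ones are exactly at the positions $\langle \lambda u \rangle$ with $u \in U_\lambda$.

  The standard simulation of a tape by two stacks gives, in polynomial time, a deterministic program $\Pi$ that runs $M$ and then computes $\beta$.
  Each instruction of $\Pi$ pushes a letter, or pops a letter and branches on it, or halts.
  We let $\Pi$ push its own bottom markers and remove them at the end.
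  Thus, if $M$ behaves as supposed and $\Pi$ starts with empty stacks, then $\Pi$ never pops an empty stack, and it halts with $\beta$ on its first stack and nothing on its second.
  It follows that $\Pi$ executes the same instructions whatever the stacks contain initially.
  Let $m$ be the number of pushes in this run.
  Then $m \geq |\beta| > |u|$ for all $u \in U_\lambda$.

  A stack machine can simulate $\Pi$ on stacks 2 and 3.
  For a push, it removes a letter from stack 1 and writes the required letter on stack 2 or 3.
  For a pop, it moves the popped letter to stack 5.
  The simulation \emph{fails} if it has to take a letter from an empty stack.

  From state $c$, the machine simulates two copies of $\Pi$ in succession.
  It accepts if a simulation fails, and it rejects if both finish.
  Thus $c$ is a clock of length $2m$.

  To \emph{thin by} a digit $a$, the machine empties stack 2, counting positions from $0$ modulo $b$.
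  It moves the letters at positions congruent to $a$ to stack 3 and the others to stack 5.
  It then moves all of stack 3 back to stack 2.
  From state $q_\lambda$, the machine proceeds as follows:
  \begin{enumerate}
    \item Reject unless stacks 2, 3 and 5 are empty.
    \item Simulate $\Pi$. Reject if this fails or if stack 1 is non-empty afterwards.
    \item Thin by $\lambda$.
    \item While stack 4 is non-empty, move its top letter $a$ to stack 5, reject unless $a \in \{1, \dots, b - 1\}$, and thin by $a$.
    \item Accept if stack 2 has top letter $1$, and reject otherwise.
  \end{enumerate}
  The first two phases let through exactly the inputs $(w_1, \eps, \eps, u, \eps)$ with $|w_1| = m$.
  After thinning by $a_0, \dots, a_{n-1}$, stack 2 holds the bits of $\beta$ at the positions $\langle a_0 \dots a_{n-1} \rangle + j b^n$ for $j \geq 0$, in order.
  Hence $P_{q_\lambda}$ is as claimed.

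  Finally, all runs are finite, whether or not $M$ halts.
  Each step of a simulation of $\Pi$ either ends it or moves a letter to a stack with a higher number.
  Each of the two loops of a thinning empties a stack, and each round of the fourth phase shortens stack 4.
\end{proof}

\subsection{Syntax and Semantics}

Fix a stack machine and a state $c$.

\begin{definition}
  \label{def:tab}
  The epic PHL theory $\Tab$ has a sort $s$ with variables $x$, a sort $\hat s$ with variables $y, y'$, and function symbols
  \begin{gather*}
    \pi, \omega : \hat s \to s, \qquad \delta : s \to \hat s, \qquad d_g, \rho_i, \kappa_q, \tau : \hat s \to \hat s,
    \\
    \nu, \chi : \hat s \times s \to \hat s, \qquad \gamma_g : \hat s \times \hat s \to \hat s
  \end{gather*}
  for all generators $g$, stacks $i$ and states $q$.
  Its sequents assert that all these functions are total and satisfy the axioms below.
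  An equation stands for the sequent whose premise is $v \dn$ for each of its variables $v$.
  \begin{enumerate}[label=(A\arabic*)]
    \item
      \label{ax:rec}
      The equations given by the following table, in which $g \sim h$ means that $g$ and $h$ are on the same stack:
      \[
        \begin{array}{c|c|c|l}
          t & \pi t & \omega t & d_h t \\ \hline
          \delta x & x & x & \delta x \\
          \nu(y, x) & x & \omega y & d_h y \\
          \chi(y, x) & \pi y & x & \tau \chi(d_h y, x) \\
          \rho_i y & \pi y & \omega y &
            \begin{cases}
              \delta \omega y & \text{if $h$ is on stack $i$} \\
              \rho_i d_h y & \text{otherwise}
            \end{cases} \\
          \gamma_g(y, y') & \pi y & \omega y &
            \begin{cases}
              \tau \chi(y', \omega y) & \text{if } h = g \\
              d_h y & \text{if } h \neq g,\ h \sim g \\
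              \tau \gamma_g(d_h y, d_h y') & \text{if } h \not\sim g
            \end{cases}
        \end{array}
      \]
    \item
      \label{ax:basic}
      $d_g d_h y \equiv d_h d_g y$ for $g \not\sim h$, and
      \[
        \omega d_g y \equiv \omega \kappa_q y \equiv \omega \tau y \equiv \omega y,
        \qquad
        \chi(y, \omega y) \equiv y,
        \qquad
        \tau d_g y \equiv d_g y.
      \]
    \item
      \label{ax:ext}
      $\pi y \equiv \pi y' \land \bigwedge_g d_g y \equiv d_g y' \implies y \equiv y'$.
    \item
      \label{ax:machine}
      $\kappa_\acc y \equiv y$ and $\kappa_\rej y \equiv \delta \omega y$.
      For each non-final state $q$, the equation $\rho_{i(q)} \kappa_q y \equiv \rho_{i(q)} \kappa_{q^\eps} y$.
      For each move $(q, g) \to (q', h)$, the sequent
      \[
        d_g y \equiv d_h y' \implies d_g \kappa_q y \equiv d_h \kappa_{q'} y'.
      \]
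    \item
      \label{ax:level}
      $d_g y \equiv d_h y' \implies d_g \tau y \equiv d_h \tau y'$ for all generators $g, h$.
    \item
      \label{ax:clock}
      $\kappa_c \tau y \equiv \tau y$ and $\rho_2 \rho_3 \rho_4 \rho_5 \tau y \equiv \rho_2 \rho_3 \rho_4 \rho_5 \kappa_c y$.
  \end{enumerate}
\end{definition}

The theory $\Tab$ can be written down in time polynomial in the size of the machine.
For the remainder of this section, we assume that $c$ is a clock of length $k$.
Note that $k$ does not occur in the axioms.

\begin{definition}
  A \emph{table} over a set $X$ is a function $y : P \to X$ that is constant on $\{ w \mid |w| > k \}$.
  We call this constant the \emph{default} of $y$.
  The \emph{standard structure} over $X$ interprets $s$ as $X$ and $\hat s$ as the set $\hat X$ of tables.
  Here $\pi y = y(\eps)$, $\omega y$ is the default of $y$, $\delta x$ is constant with value $x$, and $(d_g y)(w) = y(g w)$.
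  The other operations take the following values at $w$:
  \[
    \begin{array}{c|ll|c}
      & \text{value} & \text{if} & \text{otherwise} \\ \hline
      \nu(y, x) & x & w = \eps & y(w) \\
      \chi(y, x) & y(w) & |w| \leq k & x \\
      \tau y & y(w) & |w| < k & \omega y \\
      \rho_i y & y(w) & w_i = \eps & \omega y \\
      \kappa_q y & y(w) & w \in P_q & \omega y \\
      \gamma_g(y, y') & y'(w') & w = g w' \text{ and } |w| \leq k & y(w)
    \end{array}
  \]
\end{definition}

\begin{proposition}
  \label{prop:sound}
  Standard structures are models of $\Tab$.
  Every function $\phi : X \to X'$ extends uniquely to a morphism of standard structures, namely by $y \mapsto \phi \circ y$.
\end{proposition}
\begin{proof}
  Axioms \ref{ax:rec} and \ref{ax:basic} follow by evaluating both sides at $w$, distinguishing the cases $|w| < k$ and $|w| \geq k$.
  In the second case, $y(h w) = \omega y$.
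  For $\gamma_g$ we also use the following observation.
  If $h \neq g$ and $h \sim g$, then $h w$ is not of the form $g w''$.
  If $h \not\sim g$, then $h w = g w''$ holds exactly when $w = g w'$ and $w'' = h w'$ for some $w'$.
  Axiom \ref{ax:ext} holds because every $w \neq \eps$ has the form $g w'$.

  The premise $d_g y = d_h y'$ says that $y(g w) = y'(h w)$ for all $w$, and it implies $\omega y = \omega y'$.
  For a move $(q, g) \to (q', h)$, we have $g w \in P_q$ if and only if $h w \in P_{q'}$.
  The sets $P_q$ and $P_{q^\eps}$ contain the same $w$ with $w_{i(q)} = \eps$.
  Together with $P_\acc = P$ and $P_\rej = \emptyset$, this gives \ref{ax:machine}.
  Similarly, \ref{ax:level} follows from $|g w| = |h w|$.
  For \ref{ax:clock}, note that $|w| < k$ implies $w \in P_c$, and that the converse holds if stacks 2 to 5 are empty.

  Composition with $\phi$ commutes with all operations.
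  It is the only extension, because each entry of a table can be extracted using $\pi$ and the $d_g$.
\end{proof}

\subsection{Completeness}

\begin{proposition}
  \label{prop:complete}
  Suppose that $c$ is a clock of length $k$.
  Then every model of $\Tab$, with carriers $X$ for $s$ and $Y$ for $\hat s$, is isomorphic to the standard structure over $X$ by an isomorphism that is the identity on $X$.
\end{proposition}
\begin{proof}
  By \ref{ax:basic}, we can define maps $d_w : Y \to Y$ for all $w \in P$ such that $d_\eps = \mathrm{id}$ and $d_{w w'} = d_{w'} \circ d_w$.
  We begin with two observations.
  \begin{enumerate}[label=(\alph*)]
    \item
      \label{obs:lift}
      For all generators $g, h$ and all $y \in Y$, there is $y' \in Y$ with $d_h y' = d_g y$, and then $\omega y' = \omega y$.
      Indeed, for $y' = \gamma_h(y, d_g y)$, axioms \ref{ax:rec} and \ref{ax:basic} give
      \[
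        d_h y' = \tau \chi(d_g y, \omega y) = \tau \chi(d_g y, \omega d_g y) = \tau d_g y = d_g y.
      \]
    \item
      \label{obs:connected}
      Every element of $P$ of length $n$ is connected to $\mathbf{0}^n$ by a chain of replacements $g w \leftrightarrow h w$.
      First move all letters to stack 2, and then move them to stack 1, writing $0$ each time.
  \end{enumerate}

  \emph{Step 1: $d_w y = \delta \omega y$ whenever $|w| > k$.}
  Let $\phi, \phi'$ be among the operations $\tau$ and $\kappa_q$.
  Say that $\phi$ \emph{erases} $w$ if $d_w \phi y = \delta \omega y$ for all $y \in Y$.
  Suppose that the sequent $d_g y \equiv d_h y' \implies d_g \phi y \equiv d_h \phi' y'$ holds and that $\phi'$ erases $h w$.
  Then $\phi$ erases $g w$.
  To see this, choose $y'$ for a given $y$ as in \ref{obs:lift} and compute
  \[
    d_{g w} \phi y = d_w d_g \phi y = d_w d_h \phi' y' = \delta \omega y' = \delta \omega y.
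  \]

  The operation $\kappa_\rej$ erases every $w$.
  The run from $(c, \mathbf{0}^k)$ consists of moves and ends in $\rej$.
  Following it backwards and using \ref{ax:machine}, we find that $\kappa_c$ erases $\mathbf{0}^k$.
  Since $\tau = \kappa_c \tau$ and $\omega \tau = \omega$, also $\tau$ erases $\mathbf{0}^k$.
  By \ref{ax:level} and \ref{obs:connected}, $\tau$ erases all $w$ of length $k$.
  As $d_h \delta = \delta$, it erases all longer $w$ as well.
  For $|w| \geq k$, we conclude that
  \[
    d_{g w} y = d_w d_g y = d_w \tau d_g y = \delta \omega d_g y = \delta \omega y.
  \]

  \emph{Step 2: $Y$ embeds into $\hat X$.}
  Assign to $y \in Y$ the function $w \mapsto \pi d_w y$.
  By Step~1, this is a table with default $\omega y$.
  If $y$ and $y'$ have the same table, then $d_w y = d_w y'$ for $|w| > k$ by Step~1.
  Descending induction on $|w|$ with \ref{ax:ext} extends this to all $w$, so $y = y'$.
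  From now on we regard $Y$ as a subset of $\hat X$.
  By construction, $\pi$, $\omega$ and the $d_g$ are \emph{standard}, that is, they are restrictions of the operations of the standard structure.

  \emph{Step 3: All operations are standard.}
  For $\delta$, $\nu$ and $\rho_i$, axiom \ref{ax:rec} determines the value at $w$ by induction on $|w|$.

  We show that $(\kappa_q y)(w)$ is standard for all $y$ by induction on the length of the run from $(q, w)$.
  For final states, this is part of \ref{ax:machine}.
  If $w_{i(q)} = \eps$, then $\rho_{i(q)}$ does not change values at $w$, so $(\kappa_q y)(w) = (\kappa_{q^\eps} y)(w)$ and the induction hypothesis applies.
  Otherwise, $w = g w'$ and the first step is a move to $(q', h w')$.
  With $y'$ as in \ref{obs:lift}, axiom \ref{ax:machine} gives $(\kappa_q y)(g w') = (\kappa_{q'} y')(h w')$.
  By induction, this is $y'(h w') = y(g w')$ if the run accepts, and $\omega y' = \omega y$ if it rejects.

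  For $|w| \geq k$, we have $(\tau y)(w) = \omega y$ by Step~1.
  For $n < k$, axiom \ref{ax:clock} gives $(\tau y)(\mathbf{0}^n) = (\kappa_c y)(\mathbf{0}^n) = y(\mathbf{0}^n)$.
  If $\tau$ preserves the value at $h w$ of every element of $Y$, then \ref{obs:lift} and \ref{ax:level} give
  \[
    (\tau y)(g w) = (\tau y')(h w) = y'(h w) = y(g w).
  \]
  By \ref{obs:connected}, $\tau$ thus preserves the values at all $w$ with $|w| < k$, so it is standard.
  Now that $\tau$ is known, \ref{ax:rec} determines first $\chi$ and then $\gamma_g$ by induction on $|w|$.
  The standard operations obey the same recursion, so these operations are standard too.

  \emph{Step 4: $Y = \hat X$.}
  We claim that $Y$ is closed under changing the value at a single $w$ with $|w| \leq k$.
  For $w = \eps$, use $\nu$.
  For $w = g w'$, change the value of $d_g y$ at $w'$ by induction, call the result $y'$, and form $\gamma_g(y, y')$.
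  Every table arises from a constant table $\delta x$ by finitely many such changes.
\end{proof}

\section{Presentations of Reflective Theories}
\label{sec:presentations}

In this section, we determine the cost of presenting a finite reflective theory.
Section~\ref{subsec:long} uses tables to state equations between terms that are known only as the output of a machine.
Section~\ref{subsec:translation} applies this to canonical witnesses, and Section~\ref{subsec:lower} proves that the new sorts are necessary.

\subsection{Long Equations}
\label{subsec:long}

\begin{proposition}
  \label{prop:long}
  There is a polynomial-time algorithm that takes as input
  \begin{itemize}
    \item a finite epic PHL theory $T_0$,
    \item formulas $\cF_1, \dots, \cF_N$ and terms $p_1, \dots, p_N$ over its signature, where $p_j$ uses only the variables $\bar x_j$ of $\cF_j$, and
    \item a Turing machine $M$ without input,
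  \end{itemize}
  and outputs a finite epic PHL theory $T_1 \supseteq T_0$, with one new sort for each sort of $T_0$, that has the following property.
  Suppose that $M$ halts and outputs terms $t_1, \dots, t_N$ over the signature of $T_0$ such that $t_j$ has the sort of $p_j$, uses only the variables $\bar x_j$, and $T_0$ entails $\cF_j \implies p_j \dn \land t_j \dn$.
  Then the forgetful functor is an equivalence
  \[
    \Mod(T_1) \to \Mod(T_0 \cup \{ \cF_j \implies p_j \equiv t_j \mid 1 \leq j \leq N \}),
  \]
  and a model of $T_1$ is finite if and only if its reduct is finite.
\end{proposition}
\begin{proof}
  We give \emph{addresses} to the occurrences of subterms in a term.
  The term itself has address $\eps$, and the $i$th argument of the subterm at $u$ has address $i u$.
  Note that the new digit is put in front.
  Let $t_{j, u}$ be the subterm of $t_j$ at $u$.
  We consider the following \emph{tags} $\lambda$ and sets $U_\lambda$ of addresses:
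  \begin{itemize}
    \item A tag $\circ$, with $U_\circ = \{ \eps \}$.
    \item A tag $(j, s)$ for each sort $s$. Its set contains the $u$ such that $t_{j, u}$ has sort $s$.
    \item A tag $(j, \alpha)$ for each $\alpha$ that is a function symbol or a variable in $\bar x_j$. Its set contains the $u$ such that $t_{j, u}$ has outermost symbol $\alpha$.
  \end{itemize}
  Choose $b$ such that $b - 1$ is the maximum of the number of tags and the arities of the function symbols.
  Number the tags by non-zero digits, and assign the empty set to unused digits.
  Apply Proposition~\ref{prop:machine} to the Turing machine that runs $M$ and then computes the sets $U_\lambda$.

  The theory $T_1$ contains $T_0$ and, for each sort $s$ of $T_0$, a copy of $\Tab$ on $s$ and a new sort $\hat s$.
  All copies use the stack machine and the state $c$ just obtained.
  For each function symbol $f : s_1 \times \dots \times s_n \to s_0$ of $T_0$, we add a predicate $\hat f : \hat s_1 \times \dots \times \hat s_n \times \hat s_0$ and the sequents
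  \begin{equation}
    \label{eq:pointwise}
    \begin{gathered}
      \hat f(y_1, \dots, y_n, y_0) \iff f(\pi y_1, \dots, \pi y_n) \equiv \pi y_0 \land \textstyle\bigwedge_g \hat f(d_g y_1, \dots, d_g y_n, d_g y_0),
      \\
      f(x_1, \dots, x_n) \equiv x_0 \implies \hat f(\delta x_1, \dots, \delta x_n, \delta x_0).
    \end{gathered}
  \end{equation}

  Write $[y]_\lambda^z$ for the term $\kappa_{q_\lambda} \chi(y, z)$, and write $\partial_i$ for $d_g$ where $g$ is the digit $i$ on stack 4.
  For each $j$ and each sort $s$ of $T_0$, we add a function symbol $\val_{j, s}(\bar x_j, z)$ of sort $\hat s$, where $z$ has sort $s$.
  We abbreviate this term by $\val_s(z)$ and add the following sequents, in which $z, z_0, \dots, z_n$ are variables that do not occur in $\cF_j$:
  \begin{enumerate}[label=(V\arabic*)]
    \item
      \label{ax:domain}
      $\val_s(z) \dn \implies \cF_j$ and $\cF_j \land z \dn \implies \val_s(z) \equiv [\val_s(z)]_{(j, s)}^z$.
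    \item
      \label{ax:variable}
      $\cF_j \land z \dn \implies [\val_s(z)]_{(j, x)}^x \equiv \delta x$ for each $x$ in $\bar x_j$ of sort $s$.
    \item
      \label{ax:function}
      For each function symbol $f : s_1 \times \dots \times s_n \to s_0$ of $T_0$,
      \begin{multline*}
        \cF_j \land z \dn \land f(z_1, \dots, z_n) \equiv z_0 \implies \\
        \hat f\bigl([\partial_1 \val_{s_1}(z_1)]_{(j, f)}^{z_1}, \dots, [\partial_n \val_{s_n}(z_n)]_{(j, f)}^{z_n}, [\val_{s_0}(z)]_{(j, f)}^{z_0}\bigr).
      \end{multline*}
    \item
      \label{ax:root}
      $\cF_j \implies [\val_s(p_j)]_\circ^{p_j} \equiv \delta p_j$, where $s$ is the sort of $p_j$.
  \end{enumerate}
  All sequents are epic.
  The construction does not run $M$ and takes polynomial time.

  Now assume that $M$ behaves as supposed.
  Let $m$ be as in Proposition~\ref{prop:machine}, put $k = 2m$, and write $P_\lambda$ for $P_{q_\lambda}$.
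  We determine the expansions of a $T_0$-model $X$ to a model of $T_1$.
  By Propositions \ref{prop:sound} and \ref{prop:complete}, we may take each $\hat s$ to carry the standard structure over $X_s$, and up to isomorphism there is no other possibility.
  All elements of $P_\lambda$ have length less than $k$.
  Hence $[y]_\lambda^z$ agrees with $y$ on $P_\lambda$ and has the value $z$ everywhere else.

  The sequents \eqref{eq:pointwise} hold if and only if $\hat f$ is the relation
  \[
    f(y_1(w), \dots, y_n(w)) = y_0(w) \quad \text{for all } w \in P.
  \]
  Indeed, this relation satisfies the sequents.
  If $\hat f$ satisfies them, then it is contained in this relation by induction on $|w|$.
  For a tuple in this relation, $\hat f(d_w y_1, \dots, d_w y_n, d_w y_0)$ holds for $|w| > k$ by the last sequent of \eqref{eq:pointwise}, and then for all $w$ by descending induction.

  Next we claim that \ref{ax:domain}--\ref{ax:function} hold if and only if $\val_{j, s}(\bar a, z)$ is defined exactly for the matches $\bar a$ of $\cF_j$ and all $z \in X_s$, and
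  \begin{equation}
    \label{eq:val}
    \val_{j, s}(\bar a, z)(w) =
    \begin{cases}
      t_{j, w_4}(\bar a) & \text{if } w \in P_{(j, s)}, \\
      z & \text{otherwise.}
    \end{cases}
  \end{equation}
  The right-hand side is a table, since all subterms of $t_j$ are defined at $\bar a$.
  It clearly satisfies \ref{ax:domain} and \ref{ax:variable}.
  If $w \in P_{(j, f)}$, then pushing $i$ on stack 4 yields an element of $P_{(j, s_i)}$ that carries the address of the $i$th argument of $t_{j, w_4}$.
  So at such $w$, the conclusion of \ref{ax:function} says that the value of $t_{j, w_4}$ is obtained by applying $f$ to the values of its arguments.
  At all other $w$, it says that $f(z_1, \dots, z_n) = z_0$, which is part of the premise.

  Conversely, assume \ref{ax:domain}--\ref{ax:function}.
  The domain and the second case of \eqref{eq:val} follow from \ref{ax:domain}.
  We prove the first case, for all $s$ and $z$ at once, by induction on the size of $t_{j, w_4}$.
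  For variables, use \ref{ax:variable}.
  Suppose that $t_{j, w_4}$ has outermost symbol $f$.
  Since $t_{j, w_4}(\bar a)$ is defined, there exist elements with $f(z_1, \dots, z_n) = z_0$, so \ref{ax:function} applies.
  By induction, the first $n$ tables in its conclusion have at $w$ the values of the arguments of $t_{j, w_4}$.
  Hence the last table has the value $t_{j, w_4}(\bar a)$ at $w$, as required.

  The set $P_\circ$ is non-empty, and its elements carry the address $\eps$.
  Given \eqref{eq:val}, sequent \ref{ax:root} is therefore equivalent to $\cF_j \implies p_j \equiv t_j$.
  Thus $X$ has an expansion to a model of $T_1$ if and only if it satisfies these $N$ sequents, and every expansion is isomorphic over $X$ to the one just described.
  Since $\hat X_s$ is a finite power of $X_s$, this expansion is finite if $X$ is.

  By Proposition~\ref{prop:sound}, a morphism between the reducts of two such expansions extends uniquely to their tables.
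  The extension acts pointwise, so it preserves each $\hat f$ and, by \eqref{eq:val}, each $\val_{j, s}$.
  The forgetful functor is thus fully faithful.
\end{proof}

\subsection{The Translation}
\label{subsec:translation}

\begin{theorem}
  \label{thm:main}
  There is a polynomial-time algorithm that assigns to every finite RHL theory $T$ a finite epic PHL theory $\Epic(T)$, with one new sort for each sort of $T$, such that the following are equivalent:
  \begin{enumerate}
    \item $T$ is reflective.
    \item The forgetful functor is an equivalence $\Mod(\Epic(T)) \to \Mod(T)$.
  \end{enumerate}
  If these conditions hold, then for every structure $X$, the small object argument for $\Epic(T)$ over $X$ yields a model whose reduct is the free $T$-model over $X$.
  This model is finite if and only if the free $T$-model is finite.
\end{theorem}
\begin{proof}
  Apply Proposition~\ref{prop:long} to $T_0 = \Sk(T)$, with one index $j$ for each Skolem symbol $f_{\cS, v}$.
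  Let $\cF_j$ be the premise of $\cS$, and let $p_j = f_{\cS, v}(\bar x)$.
  Let $M$ be the search algorithm of Remark~\ref{rem:search} with the input $T$ built in.
  These data can be computed from $T$ in polynomial time.
  We define $\Epic(T) = T_1$.

  If $T$ is reflective, then $M$ outputs canonical witnesses $t_j$.
  Since $v$ occurs in the conclusion of $\cS$, the theory $\Sk(T)$ entails that $p_j$ and $t_j$ are defined at all matches of $\cF_j$.
  By Propositions \ref{prop:long} and \ref{prop:canonical}, both forgetful functors
  \[
    \Mod(\Epic(T)) \to \Mod(T^*) \to \Mod(T)
  \]
  are equivalences.
  The converse and the description of free models follow from Proposition~\ref{prop:presentation}.
  The last claim follows from Proposition~\ref{prop:long}, as $T^*$ is finite and has the same sorts as $T$.
\end{proof}

\begin{remark}
  The polynomial bound concerns the translation only.
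  The new sorts are powers of the old ones with exponents that depend on $T$ alone but can be enormous, and we make no claim that evaluating $\Epic(T)$ is efficient.
\end{remark}

\subsection{Presentations without New Sorts}
\label{subsec:lower}

Every finite reflective theory has the finite presentation $T^*$, which uses no new sorts.
That its terms can be large is to be expected from the non-recursive lower bound of \citet{friedman} for explicit definitions.
A presentation need not define anything explicitly, however:
It may use any number of auxiliary functions and predicates with recursive axioms.
The following theorem shows that these do not help.

\begin{theorem}
  \label{thm:lower}
  There is a finite one-sorted relational signature $\Sig$ with the following property.
  For every computable function $\theta : \mathbb{N} \to \mathbb{N}$, there is a finite reflective RHL theory over $\Sig$, of size $\ell$ say, that has no one-sorted presentation of size at most $\theta(\ell)$.
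\end{theorem}
\begin{proof}
  Fix a Turing machine with undecidable halting problem.
  The signature $\Sig$ has a unary relation $\mathrm{Zero}$, binary relations $\mathrm{Succ}$, $\mathrm{Exit}$ and $\mathrm{Sync}$, and finitely many \emph{auxiliary} relations, including a unary relation $\mathrm{Halt}$.
  For an input $n$, let $D_n$ be the usual Datalog program that derives the tableau of the machine from $\mathrm{Zero}$ and $\mathrm{Succ}$.
  It has a binary relation between times and positions for each possible content of a cell, and $n$ enters only through the rules for the first row.
  Thus the auxiliary relations do not depend on $n$.
  We need only the following properties.
  The program $D_n$ does not mention $\mathrm{Exit}$ or $\mathrm{Sync}$, and all its conclusions are auxiliary atoms.
  In its least model $L_n$ over $\mathbb{N}$ with zero and successor, $\mathrm{Halt}(j)$ holds if and only if the machine halts on $n$ within $j$ steps.

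  Let $T_n$ consist of $D_n$, the functionality axioms for $\mathrm{Succ}$ and $\mathrm{Exit}$, and
  \begin{align*}
    \top &\implies \mathrm{Zero}(x), \\
    x \dn &\implies \mathrm{Succ}(x, y), \\
    \mathrm{Halt}(x) &\implies \mathrm{Exit}(x, y) \land \mathrm{Zero}(y), \\
    \mathrm{Zero}(x) \land \mathrm{Zero}(y) &\implies \mathrm{Sync}(x, y), \\
    \mathrm{Sync}(x, y) \land \mathrm{Succ}(x, x') \land \mathrm{Succ}(y, y') &\implies \mathrm{Sync}(x', y'), \\
    \mathrm{Sync}(x, y) \land \mathrm{Exit}(x, x') \land \mathrm{Exit}(y, y') &\implies x' \equiv y'.
  \end{align*}
  In Steps 1--3, we assume that the machine halts on $n$ after exactly $N$ steps.

  \emph{Step 1: $T_n$ is reflective.}
  Let $\mathrm{zero}$, $\mathrm{succ}$ and $\mathrm{exit}$ be the Skolem symbols of the first three sequents.
  The second and third sequent have unique witnesses, so their Skolem terms are canonical.
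  In any $\Sk(T_n)$-model, the map $j \mapsto \mathrm{succ}^j(\mathrm{zero})$ preserves $\mathrm{Zero}$ and $\mathrm{Succ}$, and hence all relations of $L_n$.
  Thus $\mathrm{exit}(\mathrm{succ}^N(\mathrm{zero}))$ is defined and satisfies $\mathrm{Zero}$.
  By the last three sequents, its value does not depend on the choice of $\mathrm{zero}$.
  It is therefore a canonical witness for the first sequent, and Proposition~\ref{prop:canonical} applies.

  \emph{Step 2: Two models.}
  Let $A$ be the structure on $\mathbb{R}^2$ in which the auxiliary relations contain all tuples and
  \begin{align*}
    \mathrm{Zero} &= \{ (h, 0) \}, & \mathrm{Succ} &= \{ ((h, j), (h, j + 1)) \}, \\
    \mathrm{Exit} &= \{ ((h, j), (j, 0)) \}, & \mathrm{Sync} &= \{ ((h, j), (h', j)) \},
  \end{align*}
  where $h, h', j$ range over $\mathbb{R}$.
  It is a model of $T_n$ that does not depend on $n$, and all its relations are affine subspaces.

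  Let $B$ have the carrier $\{ (h, j) \in \mathbb{N}^2 \mid h \geq N \}$.
  The four relations above are induced from $A$, and the auxiliary relations are pulled back from $L_n$ along $(h, j) \mapsto j$.
  This map preserves $\mathrm{Zero}$ and $\mathrm{Succ}$, so $B$ satisfies $D_n$.
  If $(h, j)$ satisfies $\mathrm{Halt}$ in $B$, then $j \geq N$, so the witness $(j, 0)$ lies in $B$.
  The other sequents are immediate.
  Thus $B$ is a model of $T_n$, and the inclusion $B \to A$ is a morphism.

  \emph{Step 3: Presentations contain large constants.}
  Let $T'$ be a one-sorted presentation of $T_n$.
  Every model of $T_n$ has an expansion to a model of $T'$, by essential surjectivity and transport of structure.
  By fullness, every map of $T_n$-models is a morphism between any such expansions.
  Applying this to identity maps shows that expansions are unique.
  Let $A'$ and $B'$ be the expansions of $A$ and $B$.

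  For each $\mu \in \mathbb{R}$, the map $(a, a') \mapsto \mu a + (1 - \mu) a'$ is a morphism $A \times A \to A$, hence a morphism $A' \times A' \to A'$.
  It follows that every relation of $A'$, including the graph of every function symbol, is empty or an affine subspace.

  The values of closed terms in $B'$ form a model of $T'$, and this model is non-empty by the first sequent of $T_n$ displayed above.
  So some constant, that is, some nullary function symbol, is defined in $B'$.
  The inclusion $B' \to A'$ preserves it.
  Thus $A'$ has a constant whose first coordinate is at least $N$.

  \emph{Step 4: Bounding the constants.}
  Let $T'$ be any finite one-sorted epic PHL theory over an extension of $\Sig$.
  Consider the expansions of $A$ to a model of $T'$ in which every relation is empty or an affine subspace.
  Let $Z(T') \subseteq \mathbb{R}$ be the set of first coordinates of constants in all these expansions.
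  A subset of $\mathbb{R}^d$ is empty or affine if and only if it is the solution set of $d + 1$ inhomogeneous linear equations.
  By quantifying over their coefficients, we can compute from $T'$ a first-order formula that defines $Z(T')$ in the ordered field $\mathbb{R}$.
  The first-order theory of this field is decidable \citep{tarski}.
  Hence we can decide whether $Z(T')$ is bounded above, and if so, we can compute a bound in $\mathbb{N}$.
  In the situation of Step~3, the expansion of $A$ is unique, so $Z(T')$ is finite, and it contains a number that is at least $N$.

  Suppose now that the theorem fails for a computable function $\theta$.
  Given $n$, let $\ell$ be the size of $T_n$, and list the finitely many $T'$ as above of size at most $\theta(\ell)$.
  Compute a common upper bound $K \in \mathbb{N}$ for those $Z(T')$ that are bounded above.
  If the machine halts on $n$ after $N$ steps, then by Step~1 the list contains a presentation of $T_n$, and so $N \leq K$.
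  Running the machine for $K$ steps thus decides whether it halts on $n$, a contradiction.
\end{proof}

\begin{remark}
  For finite reflective theories with one sort, the number of sorts in Theorem~\ref{thm:main} is thus optimal.
  A presentation with two sorts can be computed in polynomial time, whereas the smallest presentation with one sort admits no computable size bound.
\end{remark}

\end{document}
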